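# Lower Bounds for Computing Controlled Invariant Sets of Control-Affine Systems with One Uncertain Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be saved by not sampling the inputs when a near-maximal controlled invariant set is computed inside a union of intervals. With $n$ states, $m$ inputs and margin $r$, sampling examines about $r^{-(n+m)}$ state–input pairs. For every $n\ge2$ and $m\ge1$, we give one fixed linear system, depending polynomially on one uncertain scalar, for which this exponent is optimal in two senses. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller worst-case time exponent. Unconditionally, every finite safety game that solves the problem for all regions has size at least $r^{-(n+m)}$, up to logarithmic factors. For $m\le n-2$ the system has the form $x^+=(A_0+\theta A_1)x+Bu$. Both exponents are attained for all smooth, efficiently evaluable systems with one uncertain parameter. Finally, we consider the polytope translation test that Brown et al. use for exactly known systems. Under SETH, its cost on $N$ intervals has exponent $m$ in the limit of large state dimension.

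## I. Introduction

A controlled invariant set certifies that a system can be kept in a safe region forever. The largest one is the limit of a backward reachability iteration [2], which in practice must be discretized. The usual discretization samples the inputs and treats them as the modes of a switched system, e.g., [3]. At precision $r$, this multiplies the $r^{-n}$ state cells by about $r^{-m}$ input values.

Several methods try to avoid the second factor when the dynamics are affine in the input. Brown, Khajenejad, Yong and Martínez [1] enclose the image of a cell in a polytope that the input only translates, and compute all translations that fit into the current set. Their output contains every $r$-robustly controlled invariant subset of the region. Ye, Zhang and Xu [4] search a hyperplane arrangement in the input space, and name uncertain systems as future work. In dynamic programming, conjugate duality replaces the product of the two grid sizes by their sum, under convexity and separability assumptions [5].

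Known lower bounds do not say how far this approach can go. Chow and Tsitsiklis [6] obtain an exponent that grows with $m$ for stochastic control, but their data are arbitrary Lipschitz functions of the input, given by an oracle. The bounds of order $r^{-n}$ in [7] count samples for reachability. Villanueva and Houska [8] prove that verifying controlled invariance of a polytope is coNP-complete when the dimension is part of the input.

In this paper, we show that one uncertain parameter can remove the whole advantage of the control-affine structure. We fix a linear system and vary only the region. Any algorithm with the guarantee of [1] then has time exponent at least $n+m$ under SETH (Theorem 1). The same exponent holds without any hypothesis for the size of game abstractions, even with arbitrary auxiliary states (Theorem 2). Both exponents are sharp (Theorem 3). When $m\le n-2$, the input still only translates a polytope. To our knowledge, these are the first bounds showing that the full state–input grid is needed for a fixed, explicitly known control-affine model. They rely on the uncertainty. For the exactly known systems of [1], we instead bound the cost of the translation test (Theorem 4).

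The proofs draw on several earlier ideas. Asking for a line through walls with windows goes back to Gajentaan and Overmars [10], and Chinese remaindering is used in the SETH reductions of Chen [12]. Fischer [11] has recently studied geometric problems beyond 3SUM-hardness. We have not compared our encoding with that work in detail, and claim no priority for the purely geometric content of Proposition 1. Proposition 2 adapts the monotone circuit bound for Andreev's function [13], [14] to safety games, using the fusion method [15], [16] and branching trees in the spirit of [17]. The relation between games and monotone circuits is discussed in [18]. Theorem 3 uses a Boolean version of the butterfly scheme for Radon transforms [19].

### A. Notation

The norm $\|\cdot\|$ is the $\infty$-norm, $\mathcal B_r$ is its closed ball of radius $r$, and $\oplus$ is the Minkowski sum. The vectors $e_i$ are the standard basis. An *interval* is a compact axis-parallel box, and an *$\varepsilon$-cell* is a closed cube of the grid $\varepsilon\mathbb Z^n$. Dimensions are fixed, and implied constants may depend on them and on the system. The notation $\tilde O$ hides powers of $\log(1/r)$. Algorithms are deterministic and run on a random access machine with words of logarithmic length.

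## II. Preliminaries

This section collects the discrete tools. Our conditional results use the following hypothesis.

**Definition 1** ([9]). *SETH* states that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$.

**Definition 2.** A *safety game* is a finite directed graph with controller vertices, adversary vertices and terminals. Terminals have no successors, and each is safe or unsafe. The *losing* vertices form the smallest set that contains

- the unsafe terminals,
- every adversary vertex with a losing successor, and
- every controller vertex all of whose successors are losing.

The other vertices are *winning*. A *choice* is an edge leaving a controller vertex.

Thus a controller vertex wins exactly when some successor wins, and an adversary vertex wins exactly when all successors win. Backward propagation with one counter per vertex solves a safety game in linear time.

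### A. Lattice Curves

Fix positive integers $d_1,\dots,d_s$ with sum $d\ge2$. Let $\mathcal V$ be the $d$-dimensional space of polynomial maps $Z:\mathbb R\to\mathbb R^s$ with $\deg Z_i<d_i$. Let $E$ be the least power of two with $E\ge d$. Then
$$\|Z\|_*\triangleq\max\{|Z_i(a/E)|:\ 1\le i\le s,\ a=0,\dots,d_i-1\}$$
is a norm on $\mathcal V$. Fix an integer $\kappa\ge1$ such that $\kappa\|Z\|_*$ bounds the coefficients of every $Z\in\mathcal V$, and also $\|Z(t)\|$ and $\|Z'(t)\|$ for $t\in[0,2]$.

Let $q\ge E$ be a power of two and $K$ a positive integer. Put $t_j=j/q$ and $\Lambda=d!\,q^d$. For $w=(w_{i,a})\in\mathbb R^d$, let $C^w\in\mathcal V$ be the map with $C^w_i(a/E)=\Lambda w_{i,a}$ for $0\le a<d_i$. We call the integers $0\le j<q$ *columns*. The columns $aq/E$ with $0\le a<d$ are *node columns*.

**Definition 3.** A *site* is a pair $(j,v)$, where $j$ is a column, $v\in\mathbb Z^s$ and $\|v\|\le\kappa\Lambda K$. If $j=aq/E$ with $a\in\{0,\dots,d_i-1\}$, we also require $v_i\in\{0,\Lambda,\dots,(K-1)\Lambda\}$. The set of sites is $\mathcal S$. The *trace* of $w\in\{0,\dots,K-1\}^d$ is
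$$\Gamma_w\triangleq\{(j,C^w(t_j)):0\le j<q\}.$$

**Lemma 1.** The following statements hold.

1. For integer $w$, the map $j\mapsto C^w_i(j/q)$ is a polynomial with integer coefficients. In particular, traces consist of sites.
2. There are $K^d$ traces. Any $d$ distinct sites lie on at most one trace, and each site lies on at most $K^{d-1}$ traces.
3. Let $Z\in\mathcal V$, and let $\mathcal J$ be a set of columns containing the node columns. For $j\in\mathcal J$, let $(j,v_j)$ be a site with $\|Z(t_j)-v_j\|\le1/(4\kappa)$. Then all these sites lie on one trace.

*Proof.* Lagrange interpolation gives
$$C_i^w(j/q)=\sum_{a<d_i}w_{i,a}\,\Lambda\prod_{a'<d_i,\ a'\ne a}\frac{Ej-a'q}{(a-a')q}.$$
Each denominator is $\pm a!\,(d_i-1-a)!\,q^{d_i-1}$, which divides $\Lambda$. This proves 1).

Distinct sites of a trace have distinct columns, and values at $d$ points determine an element of $\mathcal V$. A single site imposes a nontrivial linear equation on $w$, because the Lagrange polynomials sum to one. This proves 2).

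For 3), set $w_{i,a}=(v_{aq/E})_i/\Lambda\in\{0,\dots,K-1\}$. Then $\|Z-C^w\|_*\le1/(4\kappa)$, so
$$\|C^w(t_j)-v_j\|\le\tfrac14+\tfrac1{4\kappa}<1\qquad(j\in\mathcal J).$$
Both vectors are integral, so they are equal. ∎

### B. Detecting a Trace

The next two results show that it is hard to decide whether a set $\mathcal A\subseteq\mathcal S$ contains a trace.

**Proposition 1.** Fix $k,D\ge1$. Let $\varphi$ be a $k$-CNF formula with $dDb$ variables, where $b$ is sufficiently large. Put $K=2^{D(b+1)}$ and $q=2^{k(b+1)}$, so that $\Lambda K=\Theta(2^{(D+kd)b})$. There is a set $\mathcal A\subseteq\mathcal S$ that contains a trace if and only if $\varphi$ is satisfiable. After preprocessing in time $2^b\,\mathrm{poly}(b)$, membership in $\mathcal A$ is decidable in time $\mathrm{poly}(b)$. The preprocessing also finds at most $(dD+1)^k$ columns that contain all of $\mathcal S\setminus\mathcal A$.

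*Proof.* See Appendix A. ∎

**Proposition 2.** Let $h\ge d\log_2K+2$ be an integer with $K\ge2h$ and $q\ge2dh(2h)^d$. Consider a safety game in which each terminal is permanently unsafe or is labeled by a site. Given $\mathcal A\subseteq\mathcal S$, a labeled terminal is safe exactly when its site is in $\mathcal A$. Suppose that some vertex $g_0$ wins exactly for those $\mathcal A$ that contain a trace. Then the game has at least $K^d/(2(2h)^d)$ choices.

*Proof.* See Appendix B. ∎

## III. Robust Invariance Problem

We consider control-affine systems with one uncertain parameter,
$$x^+=f(x,u,\theta)\triangleq f_0(x,\theta)+\sum_{i=1}^m g_i(x,\theta)u_i. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$ and $m\ge1$. The value $\theta\in[0,1]$ may change at every step and is unknown when $u$ is chosen. All regions lie in a bounding set $\mathcal X$. Both $\mathcal X$ and $\mathcal U$ are fixed nondegenerate intervals with integer endpoints.

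**Assumption 1.** The map $f$ is $C^2$ near $\mathcal X\times\mathcal U\times[0,1]$, and can be evaluated there to $b$ bits in time $\mathrm{poly}(b)$.

**Definition 4.** A set $X$ is *$r$-robustly controlled invariant* if each $x\in X$ has an input $u\in\mathcal U$ with $f(x,u,[0,1])\oplus\mathcal B_r\subseteq X$. For $r=0$ we say *controlled invariant*. The union of all $r$-robustly controlled invariant subsets of $\Omega$ is $I_r^\infty(\Omega)$, and $I^\infty\triangleq I_0^\infty$.

We ask for the inclusions of [1, Theorem 1].

**Problem 1.** Fix a system (1). The data are a margin $r=2^{-L}$, with $L$ a positive integer, and a union of $r$-cells $\Omega\subseteq\mathcal X$, given by one bit per cell. Return a finite list of intervals whose union $X$ satisfies
$$I_r^\infty(\Omega)\subseteq X\subseteq I^\infty(\Omega). \tag{2}$$

**Remark 1.** We do not require $X$ to be invariant or inputs to be returned, which strengthens the lower bounds. In [1, Remark 1], noise is absorbed into the margin. Here the range of $\theta$ stays fixed as $r\to0$, so it cannot be absorbed.

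Our unconditional bound concerns the following class of methods.

**Definition 5.** A *game abstraction* is a safety game in which the terminals, and some vertices called *outputs*, are labeled by subsets of $\mathbb R^n$. Given $\Omega$, a terminal is safe when its label is contained in $\Omega$, and $X$ is the union of the labels of the winning outputs. The abstraction is *valid at margin $r$* if (2) holds for every union of $r$-cells $\Omega\subseteq\mathcal X$. Its *size* is the number of choices plus the number of outputs.

The graph may depend arbitrarily on the system and on $r$, but not on $\Omega$. It may have cycles, and its vertices need not represent states or inputs. Terminals and adversary edges are not counted.

## IV. Complexity of Controlled Invariant Sets

We first describe the hard systems and embed trace detection in them. We then derive the two lower bounds and show that their exponents are attained.

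### A. Two Linear Systems

Let $\mathcal X=[-64,64]^n$ and $\mathcal U=[-1,1]^m$. For $1\le m\le n-2$, define
$$\Sigma_1:\quad\begin{aligned}
x_1^+&=\tfrac14(x_1+\theta x_n),\\
x_{i+1}^+&=\tfrac14(u_i+\theta x_{i+1}),&&1\le i\le m,\\
x_i^+&=\tfrac14x_i,&&m+1<i<n,\\
x_n^+&=\tfrac1{20}\theta x_1.
\end{aligned}$$
This has the form $x^+=(A_0+\theta A_1)x+Bu$. The successors of a state form a segment, which the input translates. For arbitrary $n\ge2$ and $m\ge1$, define
$$\Sigma_2:\quad\begin{aligned}
x_1^+&=\tfrac14\Big(x_1+\theta x_n+\sum_{i=1}^m\theta^{i+1}u_i\Big),\\
x_i^+&=\tfrac14x_i,\qquad 1<i<n,\\
x_n^+&=\tfrac1{20}\theta x_1.
\end{aligned}$$

Both systems satisfy Assumption 1 and can be written as
$$f(x,u,\theta)=\big(\tfrac14Z_{x,u}(\theta),\ \tfrac1{20}\theta x_1\big). \tag{3}$$
Here $Z_{x,u}\in\mathcal V$, with $s=n-1$ and $d=n+m$. For $\Sigma_1$ we take $d_1=\dots=d_{m+1}=2$, and for $\Sigma_2$ we take $d_1=m+2$. All other $d_i$ equal one. The $d$ coefficients of $Z_{x,u}$ are exactly the coordinates of $(x,u)$, and $x_1$ is the constant coefficient of the first component.

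Suppose that $q$, $K$ and $r=2^{-L}$ satisfy
$$2^{d+5}\kappa^2\Lambda Kr\le1, \tag{4}$$
and put $\sigma=8\kappa r$. Write states as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$. We use three disjoint intervals,
$$H=[-4,4]^n,\qquad T=8e_1+[-2,2]^n,\qquad R=32e_1+[-1,1]^n.$$
The *wall* of column $j$ is the slab $t_j<t<t_j+r$. The *window* of the site $(j,v)$ is
$$\{(y,t):\ \|y-8e_1-\sigma v\|\le2r,\ \ t_j\le t\le t_j+r\}.$$
By (4), $r<1/q$ and all windows lie in $T$. They are pairwise disjoint, since also $\sigma>4r$.

For $\mathcal A\subseteq\mathcal S$, obtain $T_{\mathcal A}$ from $T$ by removing all walls and adding back the windows of the sites in $\mathcal A$. Then
$$\Omega_{\mathcal A}\triangleq H\cup T_{\mathcal A}\cup R$$
is a union of $r$-cells.

**Lemma 2.** Consider $\Sigma_1$ or $\Sigma_2$, assume (4), and let $X$ satisfy (2) for $\Omega_{\mathcal A}$. Then $X$ meets $R$ if and only if $\mathcal A$ contains a trace.

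*Proof.* For $x=32e_1+\xi\in R$, put $\mu=x_1/20\in[1.55,1.65]$. By (3), the successors of $x$ under $u$ form the arc
$$\big\{\big(8e_1+\tfrac14Z_{\xi,u}(t/\mu),\ t\big):0\le t\le\mu\big\}. \tag{5}$$

Suppose that $\Gamma_w\subseteq\mathcal A$, and let $Y=\sigma C^w$. By (4), the coefficients of $Y$ are at most $2^{-d-2}$ in magnitude, as are $Y$ and $Y'$ on $[0,2]$. Put $\mu=(32+4Y_1(0))/20$, and define $(\xi,u)$ by $Z_{\xi,u}(\theta)=4Y(\mu\theta)$. Since $\mu<2$, we have $\|(\xi,u)\|\le1$. Also $\xi_1=4Y_1(0)$, so $x=32e_1+\xi\in R$ satisfies $x_1/20=\mu$. Hence (5) consists of the points $(8e_1+Y(t'),t')$ with $0\le t'\le\mu$.

Let $(y,t)$ be within $r$ of such a point. Then $(y,t)\in T$. If it lies in the wall of column $j$, then $|t'-t_j|\le2r$, and
$$\|y-8e_1-\sigma C^w(t_j)\|\le r+2r\cdot2^{-d-2}\le2r.$$
So it lies in the window of a site of $\Gamma_w$. Therefore $f(x,u,[0,1])\oplus\mathcal B_r\subseteq T_{\mathcal A}$.

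The zero input maps $H\cup T$ into $[-3,3]^n$ for every $\theta$. It follows that $H\cup T_{\mathcal A}\cup\{x\}$ is $r$-robustly controlled invariant. By (2), $x\in X$.

Conversely, let $x\in X\cap R$. By (2), the arc (5) lies in $\Omega_{\mathcal A}$ for some $u\in\mathcal U$. It is connected and starts in $T$, so it lies in $T_{\mathcal A}$. Since $\mu>1$, it reaches the height $t_j+r/2$ for every column $j$. There it lies in the window of some site $(j,v_j)\in\mathcal A$. The map
$$Z(t)=\frac1{4\sigma}Z_{\xi,u}\Big(\frac{t+r/2}{\mu}\Big)$$
belongs to $\mathcal V$ and satisfies $\|Z(t_j)-v_j\|\le2r/\sigma=1/(4\kappa)$. By Lemma 1.3, these sites form a trace. ∎

### B. A Lower Bound for All Algorithms

**Theorem 1.** Fix $\Sigma_1$ with $1\le m\le n-2$, or $\Sigma_2$ with $n\ge2$ and $m\ge1$. Under SETH, there is no $\delta>0$ for which Problem 1 can be solved in time $O(r^{-(n+m)+\delta})$.

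*Proof.* Suppose that such an algorithm exists. We may assume $\delta\le1$. Given $k$, choose $D$ so large that
$$\Big(1+\frac{kd}D\Big)\Big(1-\frac\delta d\Big)\le1-\frac\delta{2d}.$$
Take a $k$-CNF formula. After adding fewer than $dD$ unused variables, it has $\nu=dDb$ variables. Apply Proposition 1, and let $r$ be the largest power of two satisfying (4). Then $1/r=\Theta(\Lambda K)$.

We write down $\Omega_{\mathcal A}$ in time $r^{-n}\mathrm{poly}(b)$, run the algorithm, and check whether a returned interval meets $R$. By Lemma 2, this decides satisfiability. Since $n\le d-\delta$, the total time is
$$(\Lambda K)^{d-\delta}\,\mathrm{poly}(b)\le2^{(1-\delta/(2d))\nu}\,\mathrm{poly}(\nu). \tag{6}$$
The saving in the exponent is independent of $k$, which contradicts SETH. ∎

**Remark 2.** The proof uses only one bit of the output. Moreover, one backward step already yields $I^\infty(\Omega_{\mathcal A})$. The cost therefore comes from neither the size of the answer nor slow convergence, and reordering the updates as in [1, Algorithm 3] cannot reduce its exponent.

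### C. An Unconditional Lower Bound for Game Abstractions

**Theorem 2.** For each system in Theorem 1 there is a constant $c$ such that, for all sufficiently small $r=2^{-L}$, every game abstraction valid at margin $r$ has size at least $r^{-(n+m)}/L^{c}$.

*Proof.* Put $h=dL+2$, and let $q$ be the least power of two with $q\ge2dh(2h)^d$. Let $K$ be the largest integer satisfying (4). Then $K\le1/r$. Since $\Lambda$ is polynomially bounded in $L$, we also have $K\ge r^{-1}/L^{O(1)}$. So the numerical conditions of Proposition 2 hold for small $r$.

Restrict the abstraction to the regions $\Omega_{\mathcal A}$, and consider a terminal with label $W$. If $W\not\subseteq\Omega_{\mathcal S}$, it is permanently unsafe. Otherwise, because the windows are disjoint, $W\subseteq\Omega_{\mathcal A}$ holds exactly when $\mathcal A$ contains every site whose window meets $W\setminus\Omega_\emptyset$. Replace this terminal by an adversary vertex leading to terminals labeled by those sites.

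Add a controller vertex $g_0$ with an edge to every output whose label meets $R$. By Lemma 2, $g_0$ wins exactly when $\mathcal A$ contains a trace. The number of choices in the new game is at most the size of the abstraction. By Proposition 2, it is at least $K^d/(2(2h)^d)\ge r^{-d}/L^{O(1)}$. ∎

### D. Matching Upper Bounds

Let $\varepsilon=2^{-J}\le r$, and divide $\mathcal X\times\mathcal U$ into $\varepsilon$-cells $[z]=[x]\times[u]$.

**Lemma 3.** Suppose that each $[z]$ has a family $\mathcal N([z])$ of state $\varepsilon$-cells with
$$f(z,[0,1])\subseteq\bigcup\mathcal N([z])\subseteq f(z,[0,1])\oplus\mathcal B_r\quad\text{for all }z\in[z]. \tag{7}$$
Let $\mathcal G$ be the largest family of $\varepsilon$-cells in $\Omega$ such that each $[x]\in\mathcal G$ has a $[u]$ with $\mathcal N([x]\times[u])\subseteq\mathcal G$. Then $X=\bigcup\mathcal G$ is controlled invariant and satisfies (2).

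*Proof.* The first inclusion in (7) gives invariance, and hence $X\subseteq I^\infty(\Omega)$.

Let $X'\subseteq\Omega$ be $r$-robustly controlled invariant. Let $\mathcal G'$ consist of the $\varepsilon$-cells in $\Omega$ that meet $X'$. These cells cover $X'$. For $[x]\in\mathcal G'$, choose $x\in[x]\cap X'$, an input $u$ as in Definition 4, and a cell $[u]\ni u$. By the second inclusion in (7), all cells of $\mathcal N([x]\times[u])$ lie in $X'$, so they belong to $\mathcal G'$. Thus $\mathcal G'\subseteq\mathcal G$. ∎

The family $\mathcal G$ is computed by a game abstraction. Each state cell $[x]\subseteq\mathcal X$ is an output and an adversary vertex. It leads to a terminal labeled $[x]$ and to a controller vertex. The controller picks $[u]$, and the adversary then picks a cell of $\mathcal N([x]\times[u])$. Cells outside $\mathcal X$ are unsafe terminals.

**Theorem 3.** Let (1) satisfy Assumption 1. It has a game abstraction of size $O(r^{-(n+m)})$ that is valid at margin $r$. Furthermore, Problem 1 can be solved in time $\tilde O(r^{-(n+m)})$, with a controlled invariant output.

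*Proof.* By Assumption 1, there is an integer $\lambda$ such that
$$\begin{aligned}
\|f(z,\theta)-f(z',\theta')\|&\le\lambda(\|z-z'\|+|\theta-\theta'|),\\
\|f(z,\theta)-f(z',\theta)-f(z,\theta')+f(z',\theta')\|&\le\lambda\|z-z'\|\,|\theta-\theta'|.
\end{aligned}\tag{8}$$
For the first claim, let $\mathcal N([z])$ consist of the cells meeting $f([z],[0,1])$. Then (7) holds once $(\lambda+1)\varepsilon\le r$.

That game can have order $r^{-(n+m+1)}$ adversary edges. To obtain the time bound, we let the adversary reveal $\theta$ one binary digit at a time, and share short arcs between nearby cells.

An adversary vertex of level $\ell\in\{0,\dots,J\}$ is a triple $(c,\Theta,a)$. Here $c$ is the center of a $2^\ell\varepsilon$-cell of $\mathcal X\times\mathcal U$, $\Theta\subseteq[0,1]$ is a dyadic interval of length $2^{-\ell}$, and $a\in\varepsilon\mathbb Z^n$. The vertex represents the arc $f(c,\Theta)+a$. The choice of $[z]$ leads to $(c,[0,1],0)$, where $c$ is the center of $[z]$.

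Write $\bar\theta$ for the midpoint of $\Theta$. For $\ell<J$, the vertex $(c,\Theta,a)$ has two successors $(c',\Theta',a')$, one for each half $\Theta'$ of $\Theta$. The point $c'$ is the center of the parent cell, and $a'\in\varepsilon\mathbb Z^n$ is within $\varepsilon$ of
$$a+f(c,\bar\theta)-f(c',\bar\theta).$$
Since $\|c-c'\|\le2^\ell\varepsilon$, (8) gives
$$\|f(c,\theta)+a-f(c',\theta)-a'\|\le(1+\lambda)\varepsilon\qquad(\theta\in\Theta). \tag{9}$$
It also gives $\|a'-a\|\le(1+\lambda)2^\ell\varepsilon$. By induction, $\|a\|\le(1+\lambda)2^\ell\varepsilon$ at level $\ell$. The number of reachable vertices at that level is therefore
$$O\big((2^\ell\varepsilon)^{-(n+m)}\cdot2^\ell\cdot2^{\ell n}\big)=O(\varepsilon^{-(n+m)}),$$
because $m\ge1$.

Put $\eta=(J+2)(1+\lambda)\varepsilon$. At level $J$, compute a point $y$ within $\varepsilon$ of $f(c,\bar\theta)+a$. Join the vertex to the $O(J^n)$ state cells that meet $y+\mathcal B_\eta$. Let $\mathcal N([z])$ be the family of cells reached in this way from $[z]$.

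Consider a path from $[z]$ to a last-level vertex $(c,\Theta,a)$. Summing (9) along it and using (8) at both ends gives
$$\|f(z,\theta)-y\|\le\eta\qquad(z\in[z],\ \theta\in\Theta).$$
Every $\theta\in[0,1]$ belongs to the last interval of some path. Hence (7) holds if $3\eta\le r$. The least such $J$ gives $1/\varepsilon=\tilde O(1/r)$. The game then has $\tilde O(r^{-(n+m)})$ edges, and is built and solved within that time. Lemma 3 completes the proof. ∎

### E. Translating Polytopes Without Uncertainty

For exactly known systems, the main step of [1] decides whether
$$\exists u\in\mathcal U:\quad\mathcal P\oplus\{Su\}\subseteq\Omega, \tag{10}$$
where $\mathcal P$ is a polytope and $S\in\mathbb R^{n\times m}$. The set differences used for this step are identified in [1, Remark 2] as the dominant cost.

In this subsection, $\mathcal P$, $S$ and the interval $\mathcal U$ are part of the data. We assume that $\mathcal P$ has nonempty interior and a bounded number of vertices. A bounding interval is partitioned into $N$ nondegenerate intervals with disjoint interiors, and $\Omega$ is the union of those that are marked. All data are rationals with $O(\log N)$ bits.

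**Theorem 4.** For fixed $n$ and $m$, (10) can be decided with $O(N^m\log N)$ arithmetic operations. Under SETH, for every $m\ge2$ and $\delta>0$ there is an $n$ for which it cannot be decided in time $O(N^{m-\delta})$, even if $\mathcal P$ is an interval.

*Proof.* A translate of $\mathcal P$ lies in $\Omega$ exactly when it lies in the bounding interval and misses the interior of every unmarked interval. So the feasible inputs form a compact polytope with at most $N$ open polyhedra removed, all described by $O(N)$ hyperplanes.

If this set is nonempty, its lexicographically least point lies on $m$ independent hyperplanes. Otherwise that point could move both ways along a line and remain feasible. It thus suffices to examine the $O(N^{m-1})$ lines cut out by $m-1$ independent hyperplanes. Each line is handled by sorting $O(N)$ endpoints.

For the lower bound, suppose that some $m\ge2$ and $0<\delta\le1$ admit such an algorithm for every $n$. Take $s=1$ and $d=d_1=m$. Given a $k$-CNF formula, choose $D$ as in Theorem 1 and apply Proposition 1. Put $n=m+(mD+1)^k+1$. Let $j_1,\dots,j_{n-1}$ be a list of columns, with repetitions allowed, that includes the node columns and those found by Proposition 1. With $\rho=1/(8\kappa)$, define
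$$\mathcal U=[0,K]^m,\qquad\mathcal P=[-\rho,\rho]^{n-1}\times[0,n-1],$$
$$Su=\big(C^u(t_{j_1}),\dots,C^u(t_{j_{n-1}}),0\big).$$

Divide $[-\kappa\Lambda K-1,\kappa\Lambda K+1]^{n-1}\times[0,n-1]$ into the layers $l-1\le x_n\le l$. Cut layer $l$ along $x_l=v\pm2\rho$ for all integers $|v|\le\kappa\Lambda K$. Mark the piece $|x_l-v|\le2\rho$ exactly when $(j_l,v)\in\mathcal A$, and leave the gaps unmarked. Then $N=\Theta(\Lambda K)$.

If $\Gamma_w\subseteq\mathcal A$, then $u=w$ is feasible. Conversely, if $u$ is feasible, each point $Su+(l-\frac12)e_n$ lies in a marked piece of layer $l$. By Lemma 1.3, the corresponding sites lie on one trace. That trace is contained in $\mathcal A$, because all sites of unlisted columns belong to $\mathcal A$. We can therefore decide satisfiability within the time (6), contradicting SETH. ∎

## V. Example and Comparisons

The smallest instance of $\Sigma_1$ has three states and one input:
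$$x^+=\frac14\begin{bmatrix}1&0&\theta\\0&\theta&0\\\theta/5&0&0\end{bmatrix}x+\frac14\begin{bmatrix}0\\1\\0\end{bmatrix}u.$$
Its state matrix has norm at most $1/2$ for every $\theta$. Table I lists the costs of Problem 1 for this system.

| Quantity | Bound |
|---|---|
| Cells needed to describe $\Omega$ and an answer | $O(r^{-3})$ |
| Time with all successor cells listed | $\tilde O(r^{-5})$ |
| Time of Theorem 3 | $\tilde O(r^{-4})$ |
| Time of any algorithm, under SETH | not $O(r^{-4+\delta})$ for any $\delta>0$ |
| Smallest valid game abstraction | $r^{-4}$ up to logarithmic factors |

*Table I. Costs for the three-state example.*

For comparison, consider purely additive noise, $x^+=Ax+Bu+c\theta$. Let the controller reveal the binary digits of $u$ one at a time, and then let the adversary reveal those of $\theta$. A vertex stores only the digit position and the partial sum, rounded to $\varepsilon\mathbb Z^n$. The rounding errors total $O(\varepsilon\log(1/\varepsilon))$, so Lemma 3 gives a valid abstraction of size $\tilde O(r^{-n})$ for every $m$. Game abstractions can thus avoid the input grid when the noise is additive. Theorem 2 shows that this can fail once the same scalar also multiplies the state.

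## VI. Conclusion

We determined the worst-case exponent of near-maximal invariant set computation for smooth control-affine systems with one uncertain parameter. For $n\ge2$ and $m\ge1$ it equals $n+m$, unconditionally for the size of game abstractions and under SETH for running time. Under SETH, therefore, no extension of [1] or [4] to this class that guarantees (2) can improve on the exponent of the state–input grid. Our hard regions contain many thin obstacles, so the results leave room for savings on simple regions. It remains open to find the exponent for a constant input matrix when $m\ge n-1$, and the exponent of the translation test in small fixed state dimension.

## Appendix

### A. Proof of Proposition 1

Split the variables into $dD$ blocks of size $b$. Index the blocks by $(i,a,l)$, where $1\le i\le s$, $0\le a<d_i$ and $1\le l\le D$. For large $b$, the prime number theorem provides distinct primes $p_{i,a,l}\in(2^b,2^{b+1})$, and a sieve finds them. They are odd and exceed $d$, so $\Lambda$ is invertible modulo each of them.

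A vector $w\in\{0,\dots,K-1\}^d$ defines an assignment: block $(i,a,l)$ receives the lowest $b$ bits of $w_{i,a}\bmod p_{i,a,l}$. Since $\prod_lp_{i,a,l}<K$, the Chinese remainder theorem shows that every assignment arises from some $w$.

A clause involves at most $k$ blocks, whose primes have product less than $q$. So there is a least column $j$ such that
$$j\equiv aq/E\pmod{p_{i,a,l}}$$
for each of these blocks $(i,a,l)$. By Lemma 1.1,
$$C_i^w(t_j)\equiv C_i^w(a/E)=\Lambda w_{i,a}\pmod{p_{i,a,l}}. \tag{11}$$

For a site $(j,v)$ in this column, assign to each block of the clause the lowest $b$ bits of $\Lambda^{-1}v_i\bmod p_{i,a,l}$. Say that the clause *rejects* the site if these values falsify it. Let $\mathcal A$ consist of the sites that no clause rejects.

By (11), a clause rejects a site of $\Gamma_w$ exactly when the assignment of $w$ falsifies it. Hence $\Gamma_w\subseteq\mathcal A$ exactly when that assignment satisfies $\varphi$.

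The column of a clause depends only on its set of blocks, so at most $(dD+1)^k$ columns are used. There are $\mathrm{poly}(b)$ distinct clauses and all numbers have $O(b)$ bits, which gives the time bounds. ∎

### B. Proof of Proposition 2

Replace each controller vertex having $e\ge2$ successors by a tree of $e-1$ controller vertices with two successors each. Treat a controller vertex with one successor as an adversary vertex, and one with none as an unsafe terminal. The resulting number $M$ of controller vertices is at most the original number of choices. We may assume $M\le K^d$.

For a vertex $g$, let $\mathcal F_g$ be the family of traces $\Gamma$ such that $g$ wins when $\mathcal A=\Gamma$. At a controller vertex this is the union of the successors' families, and at an adversary vertex it is their intersection. The family $\mathcal F_{g_0}$ contains every trace. A set of sites *hits* a family if it meets each member.

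*Step 1: Discarding a few traces.* We maintain a family $\mathcal L$, initially consisting of all traces. For each controller vertex $g$ we also maintain a tree whose nodes are sets of sites. It starts as one unprocessed root $\emptyset$. As long as possible, apply one of the following rules to an unprocessed node $F$ in the tree of some $g$, and mark $F$ as processed.

1. If $|F|=d$, remove from $\mathcal L$ the trace containing $F$, if there is one. It is unique by Lemma 1.2.
2. Suppose that $|F|<d$, and that some set $G$ of at most $2h$ sites is disjoint from $F$ and hits $\{\Gamma\in\mathcal F_g\cap\mathcal L:F\subseteq\Gamma\}$. Give $F$ the unprocessed children $F\cup\{\alpha\}$ for $\alpha\in G$.

Both rules preserve the following property: for every controller vertex $g$, each trace in $\mathcal F_g\cap\mathcal L$ contains an unprocessed node of the tree of $g$.

Each tree has depth at most $d$ and at most $(2h)^i$ nodes at depth $i$. So the process stops, with
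$$|\mathcal L|\ge K^d-M(2h)^d. \tag{12}$$
Let $\mathcal K_g$ be the union of the nodes in the final tree of $g$. Then $|\mathcal K_g|\le d(2h)^d$.

We claim that if $|G|\le2h$ and $G$ hits $\mathcal F_g\cap\mathcal L$, then $G\cap\mathcal K_g$ also hits it. Indeed, each $\Gamma$ in this family contains an unprocessed node $F$. Rule 1 does not apply, so $|F|<d$. Rule 2 does not apply, so $G$ meets $F$. Since $F\subseteq\Gamma\cap\mathcal K_g$, the claim follows.

*Step 2: Blocking every trace.* Put each site into a set $\mathcal O$ independently with probability $\pi=1/(2d(2h)^d)$. The probability that some trace avoids $\mathcal O$ is at most
$$K^de^{-\pi q}\le K^de^{-h}\le\tfrac14.$$
The probability that $|\mathcal O\cap\mathcal K_g|\ge h$ for some controller vertex $g$ is at most
$$M\big(\pi d(2h)^d\big)^h\le K^d2^{-h}\le\tfrac14.$$
Fix a set $\mathcal O$ for which neither event occurs, and take $\mathcal A=\mathcal S\setminus\mathcal O$. Then $g_0$ is losing.

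*Step 3: Following the losing vertices.* We show that for each losing vertex $g$, some set of at most $h$ sites of $\mathcal O$ hits $\mathcal F_g\cap\mathcal L$. We use induction on the order in which Definition 2 declares vertices losing, which is valid even if the graph has cycles.

For a permanently unsafe terminal, $\mathcal F_g$ is empty. For a terminal labeled $\alpha\in\mathcal O$, use $\{\alpha\}$. An adversary vertex inherits the set of an earlier losing successor.

At a controller vertex, both successors are already losing. The union $G\subseteq\mathcal O$ of their sets has at most $2h$ elements and hits $\mathcal F_g\cap\mathcal L$. By Step 1, so does $G\cap\mathcal K_g$. By Step 2, this set has at most $h$ elements.

Applying the statement to $g_0$ shows that at most $h$ sites hit $\mathcal L$. By Lemma 1.2,
$$|\mathcal L|\le hK^{d-1}\le K^d/2.$$
Together with (12), this gives $M\ge K^d/(2(2h)^d)$. ∎
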